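# Which density-matrix energies obey the aufbau principle? A superharmonicity criterion and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

Francisco, Martínez and Martínez asked which objective functions and constraints force global minimizers to be *aufbau*, and whether an algorithm can be made to converge only to aufbau solutions. Both questions are answered here for real density matrices in finite bases, with an arbitrary one-electron matrix. The interaction energy is assumed to be $C^1$, and $C^2$ in the interior of its domain. For systems made of any number of copies of this interaction, coupled through the one-electron matrix, four properties are proved to be equivalent: global minimizers are always aufbau, an aufbau solution always exists, Lieb's variational principle always holds, and the interaction is superharmonic along every pair of orbitals. In this case a method with idempotent iterates has only aufbau limit points. If the gradient is Hölder continuous, its cost is polynomial in the size of the data and the inverse accuracy. In the opposite case, for every fixed interaction that is $C^3$ in the interior and has an efficiently computable gradient, it is NP-hard to decide whether an approximate aufbau solution exists. Among nonnegative quadratic interactions, only those of spin-orbital Hartree–Fock form satisfy the criterion. Exact criteria are also given for a fixed basis, and for quadratic objectives on arbitrary compact sets.

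KEY WORDS: aufbau principle, Hartree–Fock, Kohn–Sham, Lieb's variational principle, superharmonic functions, global convergence, NP-hardness

## 1. Introduction

Most self-consistent field (SCF) algorithms build a Fock matrix and occupy its lowest eigenvectors. This is true of the fixed-point iteration and of Pulay's DIIS [1]. Such methods presuppose the aufbau principle, according to which the ground state occupies the lowest levels of its own Fock matrix. The principle is also a standard hypothesis in their convergence analysis [2].

Francisco, Martínez and Martínez [3] developed a density-based trust-region method whose limit points are stationary, but not necessarily aufbau. They defined an aufbau point of a general optimization problem as a feasible point that globally minimizes the linearization of the objective at that point. They then posed two questions. What must the objective and the constraints satisfy for global minimizers to be aufbau? Can an algorithm be guaranteed to converge to aufbau points?

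Sufficient conditions are known. For Hartree–Fock (HF) theory with general spin orbitals and a repulsive interaction, the principle was proved by Lieb and Simon [4] and Lions [5]. Bach, Lieb, Loss and Solovej [6] added a positive gap. In the same setting, Lieb [7] showed that fractional occupations do not lower the minimum, and Bach [8] reproved this by moving two occupation numbers at a time. This fact underlies the optimal damping algorithm (ODA) of Cancès and Le Bris [9]. Recently, Ayral et al. [10] proved the aufbau principle for a family of concave quadratic functions that arises in quantum embedding.

In the other direction, Levy [11] and Lieb [12] found densities of degenerate ground-state ensembles that belong to no pure ground state, and holes below the Fermi level appear in Kohn–Sham calculations [13]. Minimizing the HF energy is NP-hard [14,15], but this does not determine the difficulty of finding an aufbau solution. We know of no earlier necessary and sufficient condition for the aufbau principle.

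We give such a condition. As in Lieb's theorem, the interaction is fixed and the one-electron matrix is arbitrary. For size-consistent models the condition is a linear differential inequality, which we call pair-superharmonicity. Lieb's principle then becomes the minimum principle for superharmonic functions, and the gap of [6] becomes Hopf's boundary lemma. The main new facts are the converses. Any violation of the inequality produces systems with no aufbau solution at all. Under the smoothness and computability assumptions of section 6, it also makes the existence of approximate aufbau solutions NP-hard to decide. Thus the same inequality answers both questions of [3].

Section 2 introduces the aufbau defect, and section 3 defines the problems. The characterizations are stated in section 4. Section 5 contains the algorithm and section 6 the hardness theorem. Examples follow in section 7 and conclusions in section 8. The longer proofs are in appendix A.

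## 2. Fundamentals of aufbau points

Let $\mathcal M$ be a nonempty compact subset of a Euclidean space, and let $E$ be continuously differentiable on its convex hull. The *aufbau defect* of $x\in\mathcal M$ is

$$\delta_E(x)=\max_{y\in\mathcal M}\langle\nabla E(x),x-y\rangle\geq0. \tag{1}$$

The maximum may equally be taken over $\operatorname{conv}\mathcal M$. The point $x$ is aufbau in the sense of [3] exactly when $\delta_E(x)=0$. We call it *$\varepsilon$-aufbau* if $\delta_E(x)\le\varepsilon$, and we put $\delta^*(E)=\min_{\mathcal M}\delta_E$.

We say that *Lieb's principle* holds for $E$ if $\min_{\mathcal M}E=\min_{\operatorname{conv}\mathcal M}E$. In that case every minimizer on $\mathcal M$ satisfies the first-order condition on the convex hull. Therefore

$$\text{Lieb's principle}\ \Rightarrow\ \text{all global minimizers are aufbau}\ \Rightarrow\ \text{an aufbau point exists}. \tag{2}$$

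## 3. Optimization problems

### 3.1. General formulation

We use real symmetric $K\times K$ matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$ and the Frobenius norm $\|\cdot\|$. The basis is orthonormal, which is achieved in [3] by the change of variables $D\mapsto S^{1/2}DS^{1/2}$. Define

$$\mathcal M=\mathcal M(K,N)=\{D: D^2=D,\ \operatorname{Tr}D=N\},\qquad \mathcal K_K=\{D:0\preceq D\preceq I\}.$$

As is well known, $\operatorname{conv}\mathcal M$ consists of the matrices of trace $N$ in $\mathcal K_K$.

An *interaction* on $\mathcal K_K$ is a function $\Phi$ that is $C^2$ in the interior and extends continuously, together with its gradient, to $\mathcal K_K$. The problem is

$$\text{Minimize } E(D)=\langle H,D\rangle+\Phi(D)\ \text{ subject to } D\in\mathcal M(K,N). \tag{3}$$

Spin factors are absorbed in $H$ and $\Phi$. The defect $\delta_E(D)$ is $\langle\nabla E(D),D\rangle$ minus the sum of the $N$ lowest eigenvalues of $\nabla E(D)$. It is stable under perturbations:

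$$|\delta_E(D)-\delta_{E'}(D)|\le\sqrt K\,\|\nabla E(D)-\nabla E'(D)\|. \tag{4}$$

### 3.2. Copies and size consistency

Let $\Phi$ be an interaction on $\mathcal K_k$. The interaction of $n$ separated copies is

$$\Phi_n(D)=\sum_{i=1}^n\Phi(D_{ii}),\qquad D\in\mathcal K_{nk},$$

where the $D_{ii}$ are the $k\times k$ diagonal blocks of $D$. An *assembly* of $\Phi$ is a problem (3) with interaction $\Phi_n$, for any $n$, $N$ and $H$.

A family of interactions is *size-consistent* if, for each member $\Phi$ and each $n$, the gradient $\nabla\Phi_n$ is a uniform limit of gradients of members.

For example, fix a linear combination of the Hartree, exact-exchange and Dirac exchange energies. Express it in all finite orthonormal bases of smooth, compactly supported functions. The resulting family is size-consistent. Indeed, if copies of a basis are translated to mutual distances at least $R$, the local term becomes additive, and the two-electron integrals joining different copies are $O(1/R)$.

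## 4. Characterization of the aufbau principle

### 4.1. Pair-superharmonic interactions

For vectors $u,v$, not necessarily orthonormal, put

$$Z_1=uu^T-vv^T,\qquad Z_2=uv^T+vu^T,$$

$$\Delta_{u,v}\Phi(\gamma)=\Phi''(\gamma)[Z_1,Z_1]+\Phi''(\gamma)[Z_2,Z_2].$$

We call $\Phi$ *pair-superharmonic* if

$$\Delta_{u,v}\Phi(\gamma)\le0\quad\text{for all }u,v\text{ and all }0\prec\gamma\prec I. \tag{5}$$

**Theorem 1.** For an interaction $\Phi$ on $\mathcal K_k$, the following are equivalent.

(a) $\Phi$ is pair-superharmonic.

(b) Lieb's principle holds for every assembly of $\Phi$.

(c) Every global minimizer of every assembly of $\Phi$ is aufbau.

(d) Every assembly of $\Phi$ has an aufbau point.

If (a) fails, then for some $n$ and $N$ there is a nonempty open set of matrices $H$, all with negative off-diagonal entries, for which no aufbau point exists.

The matrices in the last statement are weighted graph Laplacians plus diagonal potentials. For them, the fixed-point iteration converges from no starting point, since its limit would be aufbau. The same holds for DIIS with bounded history and bounded coefficients.

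Theorem 1 and (4) immediately give the following consequence.

**Corollary 1.** In a size-consistent family, the global minimizers of (3) are aufbau for all members, all $N$ and all $H$ if and only if every member is pair-superharmonic.

We prove here that (a) is sufficient, because the construction is used in the algorithm. It replaces the segment in Bach's argument [8] by a disc. Functions that are superharmonic on a prescribed family of planes are studied in general by Harvey and Lawson [16], with the opposite sign convention.

Let $Y\in\operatorname{conv}\mathcal M\setminus\mathcal M$. Its trace is an integer, so it has two eigenvalues $\lambda,\lambda'\in(0,1)$, with orthonormal eigenvectors $u,v$. Put $s=(\lambda+\lambda')/2$, $\rho=\min\{s,1-s\}$ and

$$Y(a,b)=Y+\Big(a-\frac{\lambda-\lambda'}2\Big)Z_1+bZ_2.$$

On the span of $u$ and $v$, this matrix has eigenvalues $s\pm\sqrt{a^2+b^2}$. Hence the disc $a^2+b^2\le\rho^2$ lies in $\operatorname{conv}\mathcal M$ and contains $Y$. Every point of its boundary has fewer fractional eigenvalues than $Y$. We call this boundary a *rounding circle* of $Y$.

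**Lemma 1.** If the interaction in (3) is pair-superharmonic, every rounding circle of $Y$ contains a point of energy at most $E(Y)$.

*Proof.* For $0<\epsilon<1$, the function $(a,b)\mapsto E\big((1-\epsilon)Y(a,b)+\epsilon I/2\big)$ is $C^2$ on the disc. By (5), its Laplacian is nonpositive, so its minimum is attained on the boundary. Let $\epsilon\to0$. □

If $\Phi$ satisfies (5), so does $\Phi_n$, because

$$\Delta_{u,v}\Phi_n(D)=\sum_i\Delta_{u_i,v_i}\Phi(D_{ii}),$$

where $u_i,v_i$ are the blocks of $u,v$. Repeated use of lemma 1 then leads from any point of $\operatorname{conv}\mathcal M$ to a point of $\mathcal M$ without raising the energy. Thus (a) implies (b), and (2) gives (b)⇒(c)⇒(d). The converse is proved in appendix A.2.

### 4.2. Problems of fixed size

For a single basis, (5) is sufficient but need not be necessary. The exact condition again involves only two orbitals, but it is no longer local.

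Given $D\in\mathcal M$ and unit vectors $u\in\operatorname{ran}D$ and $v\in\ker D$, let $\Gamma(D,u,v)$ be the circle of matrices $D-uu^T+ww^T$, where $w$ is a unit vector in the span of $u$ and $v$.

**Theorem 2.** Fix $1\le N<K$ and an interaction $\Phi$ on $\mathcal K_K$. All global minimizers of (3) are aufbau for every $H$ if and only if, for all such $D,u,v$,

$$\inf_{D'\in\Gamma(D,u,v)\setminus\{D\}}\frac{\Phi(D')-\Phi(D)-\langle\nabla\Phi(D),D'-D\rangle}{\|D'-D\|^2}\le0. \tag{6}$$

For quadratic objectives the constraints can be arbitrary.

**Theorem 3.** Let $\mathcal M$ be a nonempty compact subset of a Euclidean space, let $Q$ be a quadratic form, and put $E_c(x)=\langle c,x\rangle+Q(x)$. The following are equivalent.

(a) Every face $F$ of $\operatorname{conv}\mathcal M$ such that $Q$ is positive definite on $\operatorname{span}(F-F)$ is contained in $\mathcal M$.

(b) Lieb's principle holds for every $E_c$.

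(c) Every global minimizer of every $E_c$ on $\mathcal M$ is aufbau.

(d) Every $E_c$ has an aufbau point in $\mathcal M$.

When $\mathcal M$ is the vertex set of a polytope, (a) is concavity along edge directions, a condition studied by Tardella [17]. Theorems 2 and 3 are proved in appendix A.3.

## 5. A method that converges to aufbau points

It is noted in [3] that the damped point of ODA cannot serve as a trust-region iterate, because it is generally not idempotent. Lemma 1 removes this obstacle for every pair-superharmonic interaction. The method below combines the direction of ODA [9], which is the Frank–Wolfe direction, with rounding and with an acceptance test like that of [3].

**Algorithm 1**

Let $\alpha\in(0,1)$.

*Step 1.* Take any $D_0\in\mathcal M$ and put $j=0$.

*Step 2.* Let $D^+$ project onto $N$ lowest eigenvectors of $\nabla E(D_j)$, and compute $\delta_j=\langle\nabla E(D_j),D_j-D^+\rangle$. If $\delta_j=0$, stop. Otherwise put $t=1$.

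*Step 3.* Put $Y=D_j+t(D^+-D_j)$. While $Y\notin\mathcal M$, take $t^{-2}$ equally spaced points on a rounding circle of $Y$, and replace $Y$ by the one of lowest energy.

*Step 4.* If

$$E(D_j)-E(Y)\ge\alpha t\delta_j, \tag{7}$$

choose any $D_{j+1}\in\mathcal M$ with $E(D_{j+1})\le E(Y)$, increase $j$ by one, and return to step 2. Otherwise halve $t$ and return to step 3.

The first trial point is the ordinary fixed-point iterate. As in [3], step 4 admits any acceleration that does not raise the energy.

Let $G$ bound $\|\nabla E\|$ on $\operatorname{conv}\mathcal M$, let $\omega$ be a nondecreasing modulus of continuity of $\nabla E$ there, and put $d=\sqrt{2N}$.

**Theorem 4.** Suppose that the interaction in (3) is pair-superharmonic. Then algorithm 1 is well defined. Either it stops at an aufbau point, or $\delta_j\to0$ and all its limit points are aufbau.

More precisely, let $\varepsilon>0$, and let $\tau\in(0,1]$ satisfy

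$$d\,\omega(\tau d)+6NG\tau\le(1-\alpha)\varepsilon. \tag{8}$$

At most $2Gd/(\alpha\varepsilon\tau)$ iterations have $\delta_j\ge\varepsilon$, and each of them uses $O(N/\tau^2)$ energy evaluations.

*Proof.* The diameter of $\mathcal M$ is at most $d$. The initial matrix of step 3 therefore has energy at most $E(D_j)-t\delta_j+td\,\omega(td)$. Its rank is at most $2N$, so there are at most $2N$ roundings.

A rounding circle has Frobenius radius at most $1/\sqrt2$. Each of its points is thus within $3t^2$ of a sampled point. By lemma 1, a rounding raises the energy by at most $3Gt^2$. At the end of step 3,

$$E(D_j)-E(Y)\ge t\big(\delta_j-d\,\omega(td)-6NGt\big).$$

If $\delta_j\ge\varepsilon$, this implies (7) for every $t\le\tau$. The accepted $t$ is therefore at least $\tau/2$, and the energy falls by at least $\alpha\varepsilon\tau/2$. The total decrease is at most $Gd$, which bounds the number of such iterations. Summing $2Nt^{-2}$ over the trial values of $t$ bounds the evaluations.

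Since (8) can be satisfied for every $\varepsilon>0$, and $\delta_j=\delta_E(D_j)$ with $\delta_E$ continuous, the remaining statements follow. □

Suppose that a fixed pair-superharmonic $\Phi$ has a Hölder continuous gradient. By (8), an $\varepsilon$-aufbau point of any assembly is then found with a number of evaluations and diagonalizations polynomial in $n$, $\|H\|$ and $1/\varepsilon$.

## 6. Hardness outside the pair-superharmonic class

When (5) fails, one might still hope for an efficient method that finds an aufbau point whenever there is one. For approximate aufbau points this is impossible unless P = NP.

**Theorem 5.** Fix an interaction $\Phi$ on $\mathcal K_k$ that is not pair-superharmonic. Suppose that $\Phi$ is $C^3$ in the interior. Suppose also that its gradient at a rational point can be computed within $\eta$ in time polynomial in $1/\eta$ and the length of the point.

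Given an assembly of $\Phi$ with rational $H$, and a rational $\varepsilon>0$, it is NP-hard to distinguish between

$$\delta^*(E)\le\varepsilon/2\qquad\text{and}\qquad\delta^*(E)\ge2\varepsilon.$$

This remains true when $\|H\|$ and $1/\varepsilon$ are bounded by a polynomial in $n$.

The proof is in appendix A.4. The defect of a proposed point can be evaluated approximately. Hence, unless P = NP, no polynomial algorithm finds an $\varepsilon$-aufbau point whenever an $(\varepsilon/2)$-aufbau point exists.

Theorems 4 and 5 leave no intermediate case among the interactions that satisfy the regularity assumptions of both polynomial statements. The dividing line differs from that for energy minimization. Repulsive spin-orbital HF is NP-hard to minimize [15], but it lies on the easy side here.

## 7. Examples

### 7.1. Quadratic interactions

It is remarked in [3] that Lions' proof does not readily extend to other problems. For nonnegative quadratic interactions there is a structural reason.

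**Corollary 2.** Let $\Phi$ be a quadratic form that is nonnegative on $\mathcal K_k$. The conditions of theorem 1 hold if and only if

$$\Phi(\gamma)=\frac12\sum_{a,b,c,d}(g_{abcd}-g_{adcb})\gamma_{ab}\gamma_{cd} \tag{9}$$

for some real array with $g_{abcd}=g_{bacd}=g_{cdab}$. This is the spin-orbital HF form, with full exchange.

*Proof.* A form (9) vanishes on rank-one matrices. The parallelogram identity then gives $\Phi(Z_1)=-\Phi(uu^T+vv^T)$. Applying this to the vectors $(u\pm v)/\sqrt2$ gives the same value for $\Phi(Z_2)$. Hence

$$\Delta_{u,v}\Phi=-4\Phi(uu^T+vv^T)\le0. \tag{10}$$

Conversely, (5) with $v=0$ gives $\Phi(uu^T)\le0$, and so $\Phi(uu^T)=0$. Write $\Phi(\gamma)=\sum p_{abcd}\gamma_{ab}\gamma_{cd}$, where $p$ has the stated symmetries. Vanishing on rank-one matrices means that $p_{abcd}+p_{acbd}+p_{adcb}=0$.

Contract this identity with $\gamma_{ab}\gamma_{cd}$. The last two sums are equal, so each is $-\Phi(\gamma)/2$. Thus (9) holds with $g=4p/3$. □

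The equality in (10) needs no sign assumption. An interaction of the form (9) therefore obeys Lieb's principle in all assemblies exactly when its pair energies $\Phi(uu^T+vv^T)$ are nonnegative.

### 7.2. The gap

Let $D$ be a global minimizer of (3). Let $u$ and $v$ be occupied and virtual unit eigenvectors of $\nabla E(D)$, with eigenvalues $\epsilon_u$ and $\epsilon_v$. Suppose that $\Delta_{u,v}\Phi\le-\kappa<0$ throughout the interior.

As in lemma 1, the function

$$E\big(D+(a-\tfrac12)Z_1+bZ_2\big)+\kappa(a^2+b^2)/4$$

attains its minimum over $a^2+b^2\le1/4$ on the boundary. The boundary lies in $\mathcal M$, so $(1/2,0)$ is a minimum point. The derivative in $a$ is nonpositive there, which gives

$$\epsilon_v-\epsilon_u\ge\kappa/4.$$

By (10), for HF this is the pair-energy bound of [6].

### 7.3. Other models

Pair-superharmonicity holds for concave interactions, including those of [10]. It is preserved by sums and by composition with smooth, concave, nondecreasing functions. The class thus contains many nonquadratic functions.

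Taking $v=0$ in (5) shows that the energy must be concave in the occupation of each frozen orbital. Strict convexity at a single interior point, the type of behavior associated with delocalization error [18], excludes a model. For Coulomb integrals, closed-shell HF has $\Phi(suu^T)=s^2(uu|uu)$, and the Hartree energy with a fraction $a<1$ of exact exchange has $\Phi(suu^T)=\frac12(1-a)s^2(uu|uu)$. Both violate (5).

Concavity in single occupations is not enough. The function $-\det\gamma$ on $\mathcal K_2$ is affine in every rank-one direction, but $\Delta_{e_1,e_2}(-\det)=4$.

A lattice density functional $\Phi(\gamma)=\varphi(\operatorname{diag}\gamma)$ satisfies (5) if and only if $\varphi$ is concave. For necessity, given $z\in\mathbb R^k$, take $u=\sqrt{z_+}$ and $v=\sqrt{z_-}$ entrywise. Then $\operatorname{diag}Z_1=z$ and $\operatorname{diag}Z_2=0$.

Finally, consider the correction $\Phi(\gamma)+\frac U2\operatorname{Tr}(\gamma-\gamma^2)$ of DFT+$U$ type [19], applied to all orbitals of each copy. Since $\|Z_1\|^2+\|Z_2\|^2=(|u|^2+|v|^2)^2$, it gives the aufbau principle in all assemblies exactly when

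$$U\ \ge\ \sup\{\Delta_{u,v}\Phi(\gamma):\ 0\prec\gamma\prec I,\ |u|^2+|v|^2=1\}.$$

## 8. Conclusions and perspectives

For size-consistent models with arbitrary one-electron matrices, the aufbau principle, Lieb's principle and the existence of aufbau solutions are all equivalent to (5). Under the regularity assumptions of sections 5 and 6, the same inequality separates the models in which approximate aufbau solutions can always be computed efficiently from those in which their existence is NP-hard to decide.

The negative results use one-electron matrices that need not arise from point nuclei. They do not say that a given model fails for a given molecule, and a characterization restricted to molecular Hamiltonians remains open. We have treated only real orbitals. Algorithm 1 has not been tested numerically, and its sampling rule was chosen for the simplicity of the proof.

## Appendix A

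### A.1. Embedding a degenerate shell

Let $P$ be an orthogonal projector on $\mathbb R^K$, and let $V$ be a $K\times r$ matrix with $V^TV=I$ and $PV=0$. Let $N=\operatorname{rank}P+N'$, where $1\le N'<r$. Put

$$P'=I-P-VV^T,\qquad S=P'-P,\qquad D(X)=P+VXV^T$$

for $X\in\mathcal M(r,N')$. For $D\in\mathcal M(K,N)$, define

$$\ell_1=\operatorname{Tr}P(I-D),\qquad\ell_2=\operatorname{Tr}P'D,\qquad\ell(D)=\ell_1+\ell_2.$$

Both terms are nonnegative, and $\ell(D)=\langle S,D-D(X)\rangle$ for every $X$.

**Lemma 2.** For each $D\in\mathcal M(K,N)$ there is $X\in\mathcal M(r,N')$ with $\|D-D(X)\|^2\le6\ell(D)$.

*Proof.* Let $a_1\ge\dots\ge a_r$ be the eigenvalues of $V^TDV$, and let $X$ project onto its first $N'$ eigenvectors. We have $\sum a_i=N'+\ell_1-\ell_2$ and

$$\sum a_i(1-a_i)=\|P(I-D)V\|^2+\|P'DV\|^2\le\ell.$$

Put $\sigma=\sum_{i\le N'}(1-a_i)$. If $a_{N'}\ge1/2$, then $\sigma\le2\ell$. Otherwise $\sum_{i>N'}a_i\le2\ell$, and so $\sigma\le\ell_2+2\ell$. In both cases $\|D-D(X)\|^2=2\ell_1+2\sigma\le6\ell$. □

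Now fix an interaction $\Phi$ on $\mathcal K_k$ and an interior point $\gamma$, and put $Q(Z)=\Phi''(\gamma)[Z,Z]$. A *shell problem* is a function

$$q(X)=\langle h,X\rangle+\frac12\sum_{l=1}^LQ(B_lXB_l^T)\quad\text{on }\mathcal M(r,N'), \tag{A.1}$$

where $h$ is symmetric and the $B_l$ are $k\times r$ matrices with $\sum B_l^TB_l\preceq I$. The last condition is only a normalization: replacing $B_l$ by $\lambda B_l$ and $h$ by $\lambda^4h$ multiplies $q$ by $\lambda^4$.

The next lemma shows that assemblies reproduce every shell problem. The use of many copies to realize fractional occupations by a pure state goes back to Yang, Zhang and Ayers [20].

**Lemma 3.** For every shell problem and every $\eta\in(0,1)$, there are a positive integer $m$ and an assembly $E$ of $\Phi$ such that

$$|m\,\delta^*(E)-\delta^*(q)|\le\eta.$$

The matrix $H$ has negative off-diagonal entries. If $\Phi$ is $C^3$ near $\gamma$, then $m$, $n$ and $\|H\|$ are polynomially bounded in $r$, $L$, $\|h\|$ and $1/\eta$.

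*Proof.* Let $m$ be a large even integer.

*The shell.* Let $R_1,\dots,R_r$ be the rows of $(I-\sum B_l^TB_l)^{1/2}$, and fix a unit vector $e\in\mathbb R^k$. Form a list $(C_g)$ consisting of the $B_l$ and of $m$ copies of each matrix $eR_a/\sqrt m$. Then $\sum_gC_g^TC_g=I$.

Take $n=m(L+mr)$ copies of $\Phi$, indexed by $(g,j)$ with $j\in\mathbb Z/m$. Let $V$ have the block $(-1)^jC_g/\sqrt m$ in position $(g,j)$. Then $V^TV=I$.

*The core.* Write $\gamma=\sum_a\lambda_ae_ae_a^T$ with orthonormal $e_a$. Choose odd integers $n_a$ with $|n_a-m\lambda_a|\le1$. For large $m$ we have $1\le n_a<m$.

Let $T_a$ be the projector on $\mathbb R^m$ onto the Fourier modes with frequencies of absolute value at most $(n_a-1)/2$. Its diagonal entries are $n_a/m$. It fixes the constant vector and annihilates $((-1)^j)_j$.

Let $P$ act on each group $g$ as $\sum_aT_a\otimes e_ae_a^T$, and put $N=\operatorname{rank}P+N'$. Then $PV=0$ and $P\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the vector of ones. All diagonal blocks of $P$ equal $\gamma_m=\sum_a(n_a/m)e_ae_a^T$. The diagonal blocks of $D(X)$ are $\gamma_m+C_gXC_g^T/m$, and they lie within $2\sqrt k/m$ of $\gamma$.

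*The energy on the shell.* Define

$$E_0(D)=\big\langle VhV^T/m-\nabla\Phi_n(P),D\big\rangle+\Phi_n(D),\qquad \psi(D,D')=\langle\nabla E_0(D),D-D'\rangle.$$

For $X,X'\in\mathcal M(r,N')$,

$$m\,\psi(D(X),D(X'))=\langle h,X-X'\rangle+\sum_g\int_0^1\Phi''\Big(\gamma_m+\frac smC_gXC_g^T\Big)\big[C_gXC_g^T,\ C_g(X-X')C_g^T\big]\,ds.$$

Both matrices in the square brackets have norm at most $\sqrt k$. For the $mr$ added groups, their norms are at most $\sqrt k/m$.

Let $\omega_m$ be the largest norm of the bilinear form $\Phi''(\gamma')-\Phi''(\gamma)$ for $\|\gamma'-\gamma\|\le2\sqrt k/m$. Then

$$\big|m\,\psi(D(X),D(X'))-\langle\nabla q(X),X-X'\rangle\big|\le kL\omega_m+\frac{kr(\|\Phi''(\gamma)\|+\omega_m)}m\le\frac\eta2 \tag{A.2}$$

for large $m$. Fix such an $m$. In the $C^3$ case $\omega_m=O(1/m)$, so $m$ can be taken polynomially bounded.

*Confinement to the shell.* The gradient of $\Phi$ is bounded on $\mathcal K_k$ and Lipschitz near $\gamma$. Hence there is a constant $\Lambda$ such that

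$$\|\nabla\Phi(\gamma')-\nabla\Phi(\gamma'')\|\le\Lambda\|\gamma'-\gamma''\|$$

for all $\gamma'\in\mathcal K_k$ and all $\gamma''$ in a fixed small ball about $\gamma$. We may assume that this ball contains the blocks of every $D(X)$. It follows that, for $D,D'\in\mathcal M$,

$$|\psi(D,D')-\psi(D(X),D(X'))|\le A\big(\|D-D(X)\|+\|D'-D(X')\|\big), \tag{A.3}$$

where $A$ is any positive upper bound for $\|h\|+2\sqrt n\max\|\nabla\Phi\|+\Lambda\sqrt{nk}$.

Put $t=3mA^2/\eta$, so that

$$A\sqrt{6\ell}-t\ell\le\frac{\eta}{2m}\qquad\text{for all }\ell\ge0. \tag{A.4}$$

The assembly is $E(D)=E_0(D)+\langle T,D\rangle$, with $T=tS-t'\mathbf 1\mathbf 1^T$. Choose $t'>0$ to exceed all entries of the remaining part of $H$. Since $D(X)\mathbf 1=\mathbf 1$,

$$\langle T,D-D(X)\rangle=t\ell(D)+t'\mathbf 1^T(I-D)\mathbf 1\ge t\ell(D). \tag{A.5}$$

*Comparison of the defects.* Given $D\in\mathcal M$, take $X$ from lemma 2, and let $X'$ attain the maximum that defines $\delta_q(X)$. Testing (1) with $D(X')$ and using (A.2)–(A.5), we obtain

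$$\delta_E(D)\ge t\ell(D)-A\sqrt{6\ell(D)}+\psi(D(X),D(X'))\ge\frac{\delta_q(X)-\eta}m.$$

Conversely, let $X$ minimize $\delta_q$. For any $D'\in\mathcal M$, take $X'$ from lemma 2. Then

$$\langle\nabla E(D(X)),D(X)-D'\rangle\le-t\ell(D')+A\sqrt{6\ell(D')}+\psi(D(X),D(X'))\le\frac{\delta^*(q)+\eta}m.$$

These inequalities give the required estimate. The polynomial bounds follow from the formulas for $n$, $A$ and $t$, and from the choice of $t'$. □

### A.2. End of the proof of theorem 1

Suppose that $\Delta_{u,v}\Phi(\gamma)>0$, and let $B=(u\ \ v)$. For $j=0,1,2$, let $O_j$ be the rotation of $\mathbb R^2$ through $j\pi/3$. On symmetric $2\times2$ matrices define

$$\bar Q(Y)=\sum_{j=0}^2Q(BO_jYO_j^TB^T).$$

Conjugation by $O_1$ fixes $I$ and rotates the plane of traceless matrices through $2\pi/3$. The form $\bar Q$ is invariant under this map. Writing $Y^\circ$ for the traceless part of $Y$, we therefore have

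$$\bar Q(Y)=\beta\|Y^\circ\|^2+\beta'(\operatorname{Tr}Y)^2. \tag{A.6}$$

Taking the trace of $\bar Q$ on that plane gives $\beta=\frac34\Delta_{u,v}\Phi(\gamma)>0$.

After scaling $u$ and $v$, the function $q=\bar Q/2$ on $\mathcal M(2,1)$ is a shell problem. For every $X\in\mathcal M(2,1)$,

$$\delta_q(X)\ge\langle\nabla q(X),X-I/2\rangle=\beta\|X^\circ\|^2=\beta/2.$$

Lemma 3 with $\eta<\beta/2$ gives an assembly with $\delta^*(E)>0$. By (4), this persists for all nearby $H$. Thus (d) fails, and the last statement of the theorem holds. □

### A.3. Proofs of theorems 2 and 3

*Proof of theorem 2.* Assume (6). A global minimizer $D$ is stationary, so it commutes with $\nabla E(D)$. Let $u,v$ be occupied and virtual eigenvectors, with eigenvalues $\epsilon_u,\epsilon_v$. For $D'\in\Gamma(D,u,v)$,

$$0\le E(D')-E(D)=\tfrac12(\epsilon_v-\epsilon_u)\|D'-D\|^2+\Phi(D')-\Phi(D)-\langle\nabla\Phi(D),D'-D\rangle.$$

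By (6), $\epsilon_v\ge\epsilon_u$. Hence $D$ is aufbau.

Conversely, suppose that the infimum in (6) is $\kappa>0$ for some $D,u,v$. Let $E_0$ be the energy with $H=\kappa uu^T-\nabla\Phi(D)$. On $\Gamma=\Gamma(D,u,v)$ we have $E_0(D')-E_0(D)\ge\frac\kappa2\|D'-D\|^2$.

Use the notation of A.1 with $P=D-uu^T$ and $V=(u\ \ v)$. By lemma 2, the function $\langle S,\cdot\rangle$ attains its minimum over $\mathcal M$ exactly on $\Gamma$. By compactness, global minimizers $D_t$ of $E_0+t\langle S,\cdot\rangle$ converge to $D$ as $t\to\infty$.

Test (1) with $D'=P+vv^T$. The defect of $D_t$ is at least $\langle\nabla E_0(D_t),D_t-D'\rangle$, which tends to $\kappa$. So $D_t$ is not aufbau for large $t$. □

*Proof of theorem 3.* Assume (a). Choose a minimizer $x$ of $E_c$ on $\operatorname{conv}\mathcal M$ that lies in the relative interior of a face $F$ of least possible dimension. If $x\notin\mathcal M$, then (a) gives a nonzero $z\in\operatorname{span}(F-F)$ with $Q(z)\le0$. The function $E_c$ is concave on the chord of $F$ through $x$ in direction $z$. An endpoint of this chord is therefore a minimizer in a smaller face, a contradiction. This proves (b), and (2) gives (c) and (d).

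Suppose that (a) fails for a face $F$, and take $x_0\in F\setminus\mathcal M$. Every proper face of a compact convex set lies in a proper exposed face. Hence there is a chain

$$F=F_0\subset F_1\subset\dots\subset F_s=\operatorname{conv}\mathcal M$$

in which each set is an exposed face of the next.

Put $\psi_c(x)=\langle\nabla E_c(x),x-x_0\rangle$. For $c=-\nabla Q(x_0)$ we have $\psi_c(x)=2Q(x-x_0)>0$ on $\mathcal M\cap F_0$. We extend this along the chain by the penalty argument of Finsler's lemma.

Suppose that $\psi_c>0$ on $\mathcal M\cap F_j$. Choose $\nu$ such that $\langle\nu,x-x_0\rangle$ is nonnegative on $F_{j+1}$ and vanishes there exactly on $F_j$. This function is bounded below by a positive constant on the compact set $\{x\in\mathcal M\cap F_{j+1}:\psi_c(x)\le0\}$. For large $t$, therefore,

$$\psi_{c+t\nu}(x)=\psi_c(x)+t\langle\nu,x-x_0\rangle>0\quad\text{on }\mathcal M\cap F_{j+1}.$$

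By induction, some $\psi_c$ is positive on all of $\mathcal M$. Since $\delta_{E_c}\ge\psi_c$, statement (d) fails. □

### A.4. Proof of theorem 5

The violation of (5) is an open condition. We may thus take $u$, $v$ and the eigenvalues and orthonormal eigenvectors of $\gamma$ to be rational. Let $\bar Q$ be as in (A.6), and put $c=\bar Q(\operatorname{diag}(1,0))$.

According to the sign of $c$, we reduce one of two NP-complete problems [21] to a shell problem. We shall have $\delta^*(q)=0$ for positive instances and $\delta^*(q)\ge\eta_0$ for negative instances, where $1/\eta_0$ is a polynomially bounded integer. The normalization in (A.1) costs only a polynomial factor, so we ignore it in the constructions.

**Case 1: $c>0$.** There is then a vector $w$ with $\kappa=Q(ww^T)>0$. We use one-in-three satisfiability without negations: given triples of distinct Boolean variables, decide whether some assignment makes exactly one variable of each triple true.

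Introduce a real coordinate $x_a$ for each variable and three more coordinates $z_1,z_2,z_3$. Call the resulting vector $x\in\mathbb R^r$. Let $b\cdot x$ range over the following linear forms:

- each coordinate;
- $z_1-2z_2-2z_3$;
- $2z_1+z_2+z_3+x_a+x_{a'}+x_{a''}$ for each triple $\{a,a',a''\}$.

The vectors of the last two kinds have $|b|=3$. Consider the system

$$(b\cdot x)^2=|b|^2\quad\text{for all }b. \tag{A.7}$$

The first equations force all coordinates to be $\pm1$, and the next forces $z_1=z_2=z_3$. After a global change of sign, these three equal 1. The remaining equations then say that $x_a+x_{a'}+x_{a''}=-1$. Thus (A.7) is solvable exactly when the instance is satisfiable.

Take $N'=1$ and

$$q(X)=\frac\kappa2\sum_b\big(b^TXb-|b|^2/r\big)^2.$$

Up to an additive constant, this has the form (A.1), with matrices $wb^T$. Write $X=xx^T/r$, where $|x|^2=r$. A solution of (A.7) gives $\nabla q(X)=0$. In general,

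$$\delta_q(X)\ge\langle\nabla q(X),X-I/r\rangle=\frac\kappa{r^2}\sum_b\big((b\cdot x)^2-|b|^2\big)^2.$$

Suppose that all equations in (A.7) hold within $1/100$. Rounding $x$ to its sign vector $\hat x$ changes each $b\cdot x$ by at most $7/100$. Since $b\cdot\hat x$ is an integer, $\hat x$ solves (A.7). For a negative instance it follows that $\delta^*(q)\ge\kappa/(100r)^2$.

**Case 2: $c\le0$.** Put $\theta=-c/(\beta-c)\in[0,1)$. Since $c=\beta/2+\beta'$, equation (A.6) gives

$$\frac{\bar Q(Y)}{2(\beta-c)}=(1-\theta)Y_{12}^2-Y_{11}Y_{22}-\frac\theta2(Y_{11}^2+Y_{22}^2).$$

Apply this form to the $2\times2$ principal submatrices of $X$, and write $x_a=X_{aa}$. For any positive symmetric weights $w_{ab}$, the function

$$q(X)=\sum_ah_ax_a+\sum_{a<b}w_{ab}\Big[(1-\theta)X_{ab}^2-x_ax_b-\frac\theta2(x_a^2+x_b^2)\Big]$$

is therefore of the form (A.1). Its gradient has off-diagonal entries $(1-\theta)w_{ab}X_{ab}$ and diagonal entries

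$$f_a=h_a-\sum_{b\ne a}w_{ab}(x_b+\theta x_a).$$

We reduce from the problem of deciding whether a graph on $p$ vertices has a clique of size $s$, where $1\le s\le p$. Assign two sites to each vertex and add one site $z$, so that $r=2p+1$. Put $N'=2s$ and $W=(r+3)/(1-\theta)$.

Let $w_{ab}=w^0_{ab}+1/(8r)$, where $w^0_{ab}$ equals $W$ for the two sites of one vertex, 1 for sites of adjacent vertices, and 0 otherwise. Set $h_z=0$, and for a site $a$ of vertex $i$ set

$$h_a=2s-3+W+\theta(W+2\deg i).$$

First let $X$ be diagonal, so that $x\in\{0,1\}^r$. Let $a'$ be the other site of the vertex $i$ of $a$, and let $e_i\le2s$ count the occupied sites of the neighbors of $i$. Up to errors in $[-1/4,0]$, caused by the weights $1/(8r)$, we have $f_z=0$ and

$$f_a=2s-3-e_i+W(1-x_{a'})+\theta(W+2\deg i)(1-x_a). \tag{A.8}$$

If the occupied sites are those of an $s$-clique, then $f\le-1$ on occupied sites and $f\ge-1/4$ on empty sites. This $X$ is aufbau.

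Suppose now that there is no $s$-clique. If some vertex has $x_a=1$ and $x_{a'}=0$, then (A.8) gives

$$f_a-f_{a'}\ge(1-\theta)W-r-\tfrac14>\tfrac34.$$

Otherwise every vertex is full or empty. By parity, $z$ is empty and exactly $s$ vertices are full. One of these has $e_i\le2s-4$, and its sites satisfy $f_a-f_z\ge3/4$. In both situations an exchange of two occupations shows that $\delta_q(X)\ge3/4$.

It remains to treat a general $X\in\mathcal M(r,N')$. Put

$$\zeta^2=\sum_{a\ne b}X_{ab}^2=\sum_ax_a(1-x_a).$$

The diagonal part of $X$ lies in $\operatorname{conv}\mathcal M(r,N')$. Testing (1) with it gives

$$\delta_q(X)\ge\frac{(1-\theta)\zeta^2}{8r}. \tag{A.9}$$

Let $A'\ge1$ be a polynomially bounded Lipschitz constant of $\delta_q$. If $\zeta>1/(10A')$, then (A.9) is the required bound.

Otherwise round each $x_a$ to the nearest integer, obtaining a diagonal matrix $\hat X$. Since $\sum|x_a-\hat x_a|\le2\zeta^2<1$, this matrix has trace $N'$. Moreover, $\|X-\hat X\|\le\zeta+2\zeta^2\le2\zeta$. Hence $\delta_q(X)\ge3/4-2A'\zeta>1/2$.

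**Transfer to assemblies.** In either case, apply lemma 3 with $\eta=\eta_0/10$, and put $\varepsilon=\eta_0/(3m)$. Positive instances give $\delta^*(E)\le0.3\,\varepsilon$, and negative instances give $\delta^*(E)\ge2.7\,\varepsilon$.

By (4), it suffices to approximate $H$ by a rational matrix within $\varepsilon/(10\sqrt{nk})$, which is an inverse polynomial accuracy. The construction uses roots, cosines, $\nabla\Phi(\gamma_m)$ and the fixed form $Q$. The last is obtained from $\nabla\Phi$ by finite differences, since $\Phi$ is $C^3$ near $\gamma$. The reduction therefore takes polynomial time. Finally, $n\ge\max\{m,r,L\}$, so $\|H\|$ and $1/\varepsilon$ are polynomially bounded in $n$. □
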